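\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\fg}{\mathfrak g}
\newcommand{\cT}{\mathcal T}
\newcommand{\cR}{\mathcal R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\Ad}{\mathrm{Ad}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title{The Invariant Extended Kalman filter as a near-optimal observer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the invariant extended Kalman filter (IEKF) for group-affine systems on matrix Lie groups, with discrete invariant observations and disturbances of finite energy. For a linear system, the Kalman filter computes exactly the set of states that can explain the data with disturbances of norm at most $r$. We prove that the unmodified IEKF computes the corresponding non-linear set, from inside and from outside, up to a factor $1\pm\varepsilon$ on $r$, whenever $\varepsilon=7\gamma\kappa r\le 1/2$. Here $\kappa$ compares the products of error and noise with the noise itself, and $\gamma$ measures the strength of a single update. Both are read off the Riccati equation. The bound does not otherwise depend on the horizon, the dimension or the inputs, and neither observability nor controllability is assumed. The factor $\gamma$ is reduced to an absolute constant by splitting the observations. A bank of IEKFs, whose size does not depend on the horizon, extends the result to any compact set of initial states, under a similar smallness condition on each filter. The indices are evaluated for a car and for inertial navigation, and the standard EKF is shown to have no such property.
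\end{abstract}

\section{Introduction}

For a linear system the Kalman filter does much more than converge. Even when no probability is involved, it returns the least-squares estimate, and its covariance describes exactly which states remain possible when the disturbances have a given energy \cite{BR}. For a non-linear system the same problem leads to Mortensen's Hamilton--Jacobi equation \cite{Mortensen}, which the extended Kalman filter (EKF) replaces with a Riccati equation. This replacement is hard to justify over long horizons. A linearization error is made at every step, the filter may never forget it, and it has to be compared with a covariance that may tend to zero in some directions while staying large in others. The usual analyses, e.g.\ \cite{Picard,Reif}, rely on detectability assumptions or on uniform bounds on the covariance, which make old errors decay. Their constants degenerate when observability or process noise is weak.

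Barrau and Bonnabel \cite{BB} characterized the systems on Lie groups, now called group-affine, whose invariant error is autonomous. They showed that the logarithm of this error is exactly linear in the absence of noise and updates, and deduced that the invariant EKF (IEKF) is locally stable under the uniform observability and controllability conditions of the linear theory. Their theorem does not say how good the estimate is. They point out that the covariance has no rigorous meaning in their deterministic setting, and they leave aside the products of error and noise that the filter neglects. The present paper gives the covariance such a meaning. It shows that when these products are small compared with the noise, \emph{all} the other non-linear terms are controlled as well, over any horizon, and the IEKF nearly solves the optimal estimation problem.

The closest earlier results are the following. Minimum-energy filters on Lie groups have been derived by truncating Mortensen's equation \cite{Saccon}, and an optimality gap was computed for an attitude filter in \cite{Zamani}. Exact minimum-energy filters \cite{vanGoor} and global observers \cite{Liu} are known for classes of systems with a suitable linear embedding. The IEKF and its iterated version are known to respect exact constraints, that is, singular covariances and noise-free observations \cite{BBconstraints,Goffin}. The invariant set-membership filter of \cite{Li} neglects higher order terms, and the reachability method of \cite{Huang} encloses them step by step. To our knowledge, no horizon-independent comparison between the IEKF and the exact solution has been published for general group-affine systems with both process and measurement disturbances.

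In Section \ref{sec:problem} we state the problem, after an example in which the EKF is suboptimal by an unbounded factor although its initial error is arbitrarily small. In Section \ref{sec:main} we introduce two dimensionless indices $\gamma$ and $\kappa$, and derive the optimality properties of the IEKF. In Sections \ref{sec:car} and \ref{sec:nav} we evaluate $\kappa$ for the two examples of \cite{BB}. The technical proofs are in the Appendix.

The main contributions, for disturbances of total energy at most $r^2$, are as follows.
\begin{itemize}
\item The log-linear property extends approximately to the complete filter, with noise and updates. If $14\gamma\kappa r\le1$, the error and the innovations differ from those of the linear Kalman filter by at most $7\gamma\kappa r^2$, in the filter's own metric (Theorem \ref{thm:linear}).
\item Under the same condition, the covariance ellipsoid is an inner and an outer approximation of the set of all states compatible with the data (Theorem \ref{thm:main}). The condition can be checked on line or, at the cost of a factor two, about the true trajectory (Theorem \ref{thm:true}).
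\item A finite bank of IEKFs does the same for an arbitrary compact set of initial states, as long as each filter passes a test of the same form (Theorem \ref{thm:bank}).
\end{itemize}
These results rest on an inequality between the Riccati equation and the Lie bracket (Lemma \ref{lem:bracket}), which takes the place of exponential forgetting.

\section{The optimal estimation problem on a Lie group}\label{sec:problem}

Throughout the paper, $|x|_M=(x^TM^{-1}x)^{1/2}$ for $M\succ0$.

\subsection{An introductory example}\label{sec:intro}

Consider first a linear system. Define the energy of a trajectory as the sum of the squared norms of its initial error and of its disturbances, weighted by the inverse covariances. Let $\hat x_n,P_n$ be the Kalman estimate and covariance, and let $\hat z_k,S_k$ be the innovations and their covariances. By \cite{BR}, the final states of the trajectories that reproduce the data with energy at most $r^2$ form the set
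\begin{equation}\label{eq:BR}
\Big\{\hat x_n+\xi:\ |\xi|_{P_n}^2+\sum_{k\le n}|\hat z_k|_{S_k}^2\le r^2\Big\}.
\end{equation}
In particular $\hat x_n$ is the final state of a trajectory of least energy.

Consider now a car at rest, with heading $\theta$ and position $x$. It measures the relative position $Y=R(\theta)^T(\ell-x)+V$ of a landmark $\ell$, where $R(\theta)=e^{\theta J_2}$ is the planar rotation. The initial estimate is $\theta=0$, $x=x_0=(-1,0)^T$. The true pose is the image of this estimate by a rigid motion whose logarithm has covariance $\sigma^2I_3$, and $V$ has covariance $\sigma^2I_2$, with $0<\sigma<1$. In the linear coordinates $(\theta,u)$ given by $x=x_0+\theta J_2x_0+u$, the EKF is accordingly initialized with covariance $\sigma^2I_3$.

Let the rigid motion be the rotation of angle $\sigma$ about the origin. The car observes the landmark $\ell=0$ a number $m$ of times, and then $\ell=(1,0)^T$ once, with $V=0$. The true trajectory has energy $1$.

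\begin{prop}\label{prop:ekf}
For every $\sigma\in(0,1)$, the energy needed to reconcile the final EKF estimate with these data tends to infinity with $m$.
\end{prop}
\begin{proof}
At the initial estimate the output Jacobian is $(\theta,u)\mapsto-(\theta J_2\ell+u)$. The first $m$ innovations vanish, so the estimate does not move and the covariance becomes $\diag(\sigma^2,\sigma^2I_2/(m+1))$. The last innovation is $(\cos\sigma-1,-\sin\sigma)^T$. As $m\to\infty$, the resulting correction tends to $\theta=\frac12\sin\sigma$, $u=0$. Hence $|\hat x|\to(1+\frac14\sin^2\sigma)^{1/2}>1$. The first $m$ observations have length $1$, so a car at $\hat x$ needs an energy of at least $m(|\hat x|-1)^2/\sigma^2$.
\end{proof}

The mechanism is familiar from \cite{Julier,BBconstraints}: a second-order error, however small, is eventually large compared with the precision already acquired. We will see that the IEKF is free of this defect.

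\subsection{Considered systems}

Let $G$ be a matrix Lie group, with Lie algebra $\fg$ identified with $\RR^{\dim\fg}$. We consider
\begin{equation}\label{eq:dyn}
\dot\chi_t=f_{u_t}(\chi_t)+\chi_t\,(C_tw_t),\qquad f_u(ab)=f_u(a)b+af_u(b)-af_u(I)b,
\end{equation}
where $w$ is an unknown square-integrable disturbance and $C_tw_t\in\fg$. The map $f_{u_t}$ is smooth in the state, and $f_{u_t}$ and $C_t$ are piecewise continuous in time. The process covariance $C_tC_t^T$ may be singular. The observations are
\begin{equation}\label{eq:obs}
Y_n=\rho(\chi)d_n+V_n\quad\text{(left case)},\qquad Y_n=\rho(\chi)^{-1}d_n+V_n\quad\text{(right case)}.
\end{equation}
Here $d_n$ is known and $\rho$ is a linear representation of $G$, which may depend on $n$. For the outputs of \cite{BB}, $\rho(\chi)=\diag(\chi,\dots,\chi)$. We also write $\rho$ for the induced representation of $\fg$. The disturbance $V_n$ lies in an invariant subspace containing all the vectors $\rho(g)d_n-d_n$, on which it has a weight $M_n\succ0$. All output matrices are restricted to this subspace, which discards the constant rows of homogeneous coordinates.

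The inputs and observations form a \emph{record}. We cut it into \emph{steps} $n=1,2,\dots$, each being either a propagation over a time interval $I_n$ or an update with one observation $Y_n$. Several updates may occur at the same instant. Sums over steps only include those at which the summand is defined. We write
\[
\chi\oplus\xi=\chi\exp(\xi)\quad\text{(left case)},\qquad \chi\oplus\xi=\exp(-\xi)\chi\quad\text{(right case)},
\]
and we fix an initial estimate $\hat\chi_0$ and a matrix $P_0\succ0$.

\begin{defn}
An \emph{explanation} of the record up to step $n$ is a triple $(\xi_0,w,V)$ such that the solution of \eqref{eq:dyn} starting at $\hat\chi_0\oplus\xi_0$ satisfies \eqref{eq:obs}. Its \emph{energy} is
\[
|\xi_0|^2_{P_0}+\int|w_t|^2dt+\sum_{k\le n}|V_k|^2_{M_k}.
\]
The set of final states of the explanations of energy at most $r^2$ is denoted by $\cX_n(r)$.
\end{defn}

The sets $\cX_n(r)$ are the exact solution of the deterministic estimation problem. They determine Mortensen's value function, and $\cX_n(r)$ is the smallest set guaranteed to contain the state when the energy is at most $r^2$.

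\subsection{The IEKF and its error equation}

We use the error $\eta=\hat\chi^{-1}\chi$ in the left case and $\eta=\hat\chi\chi^{-1}$ in the right case, so that $\eta=\exp(\xi)$ means $\chi=\hat\chi\oplus\xi$. We need the following facts from \cite[Theorems 1 and 2, Lemma 2]{BB}. When $w=0$ the error between two trajectories obeys a closed equation, whose flow consists of automorphisms of $G$. Let $\phi_{n,t}$ be this flow from $t\in I_n$ to the end of $I_n$. Then $\phi_{n,t}(\exp\xi)=\exp(\Phi_{n,t}\xi)$, where $\Phi_{n,t}$ is the transition matrix of the linearized error and is an automorphism of $\fg$. We write $\phi_n,\Phi_n$ for the flow over the whole interval, and set
\[
\Gamma_t=\Phi_{n,t}C_t\quad\text{(left case)},\qquad\Gamma_t=-\Phi_{n,t}\Ad_{\hat\chi_t}C_t\quad\text{(right case)}.
\]
Up to sign conventions, the IEKF of \cite{BB} is as follows. At a propagation step,
\begin{equation}\label{eq:prop}
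\dot{\hat\chi}_t=f_{u_t}(\hat\chi_t),\qquad P_n=\Phi_nP_{n-1}\Phi_n^T+Q_n,\qquad Q_n=\int_{I_n}\Gamma_t\Gamma_t^Tdt .
\end{equation}
At an update, let $T_n=\rho(\hat\chi_{n-1})^{-1}$ in the left case and $T_n=\rho(\hat\chi_{n-1})$ in the right case. Then
\begin{equation}\label{eq:update}
\begin{gathered}
\hat z_n=T_nY_n-d_n,\qquad H_n\xi=\rho(\xi)d_n,\qquad N_n=T_nM_nT_n^T,\\
S_n=H_nP_{n-1}H_n^T+N_n,\qquad K_n=P_{n-1}H_n^TS_n^{-1},\\
\hat\chi_n=\hat\chi_{n-1}\oplus K_n\hat z_n,\qquad P_n=(I-K_nH_n)P_{n-1}.
\end{gathered}
\end{equation}

Run the filter on the record and freeze all its matrices. The \emph{error system} has the input $e=(\xi_0,w,v)$, with
\[
\norm e^2=|\xi_0|_{P_0}^2+\int|w_t|^2dt+\sum_k|v_k|^2_{N_k},
\]
and starts at $\eta_0=\exp\xi_0$. At a propagation step, $\eta_n$ is the final value of the solution on $I_n$ of
\begin{equation}\label{eq:errprop}
\dot\eta=\eta\,(\Gamma_tw_t)\quad\text{(left case)},\qquad\dot\eta=(\Gamma_tw_t)\,\eta\quad\text{(right case)},
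\end{equation}
starting at $\phi_n(\eta_{n-1})$. At an update, in both cases,
\begin{equation}\label{eq:errup}
z_n=\rho(\eta_{n-1})d_n-d_n+v_n,\qquad\eta_n=\exp(-K_nz_n)\,\eta_{n-1}.
\end{equation}

\begin{lem}\label{lem:corr}
Through $v_k=T_kV_k$, the explanations correspond exactly to the inputs $e$ for which $z_k=\hat z_k$ at every update. The energy is $\norm e^2$, and $\eta_n$ is the error between the final state and $\hat\chi_n$.
\end{lem}
\begin{proof}
Consider an explanation. The disturbance adds $\eta\,(C_tw_t)$, respectively $-(\Ad_{\hat\chi_t}C_tw_t)\,\eta$, to the noise-free error equation. As $\phi_{n,t}$ is an automorphism, the transported error $\phi_{n,t}(\eta_t)$ obeys \eqref{eq:errprop}. Substituting \eqref{eq:obs} in \eqref{eq:update} gives \eqref{eq:errup} with $z_n=\hat z_n$. Conversely, if $z_k=\hat z_k$ for all $k$, the jumps of the error cancel those of the estimate. The state recovered from them has no jumps, and the same computations, read backwards, give \eqref{eq:dyn} and \eqref{eq:obs}.
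\end{proof}

The linearization of the error system is the error of a linear Kalman filter. It starts at $\xi_0^\lin=\xi_0$, and the two kinds of steps read
\begin{equation}\label{eq:lin}
\begin{gathered}
\xi_n^\lin=\Phi_n\xi_{n-1}^\lin+\int_{I_n}\Gamma_tw_t\,dt,\\
z_n^\lin=H_n\xi^\lin_{n-1}+v_n,\qquad\xi_n^\lin=\xi_{n-1}^\lin-K_nz_n^\lin.
\end{gathered}
\end{equation}

\section{Optimality properties of the IEKF}\label{sec:main}

\subsection{Two dimensionless indices}

Let $a,a',v$ be independent centered random vectors with covariances $P,D,N$. We set
\[
\cT(P,D)=\mathrm{Cov}\big([a,a']\big),\qquad\cR(P,N)=\mathrm{Cov}\big(\rho(a)v\big).
\]
Randomness is only a notational device. If $P=\sum_ie_ie_i^T$, these matrices are $\sum_i\ad_{e_i}D\,\ad_{e_i}^T$ and $\sum_i\rho(e_i)N\rho(e_i)^T$.

\begin{defn}\label{def:indices}
The \emph{indices} of a run up to step $n$ are the smallest numbers $\gamma\ge1$ and $\kappa\ge0$ such that
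\begin{equation}\label{eq:indices}
\begin{gathered}
S_k\preceq\gamma^2N_k,\qquad\cR(P_{k-1},N_k)\preceq\kappa^2N_k\qquad\text{at the updates }k\le n,\\
\cT(P_k,Q_k)\preceq\kappa^2Q_k\quad\text{at the propagations }k\le n,\qquad\cT(P_0,P_0)\preceq\kappa^2P_0 .
\end{gathered}
\end{equation}
We set $\kappa=\infty$ if there is no such number.
\end{defn}

Thus $\gamma$ is the largest factor by which one update divides a standard deviation. The index $\kappa$ compares each product of error and noise with the noise itself. In navigation it is typically of the order of the attitude standard deviation in radians, see Section \ref{sec:nav}. It is finite if and only if the range of each $Q_k$ is an ideal of $\fg$, for instance if $Q_k=0$ or $Q_k\succ0$. Both indices are \emph{maxima} over the steps of quantities available to the filter. They do not accumulate.

\subsection{Log-linear property in closed loop}

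Conditions \eqref{eq:indices} do not mention the products of the error with itself, or with the filter's corrections. Terms of this kind are the cause of Proposition \ref{prop:ekf}. For the IEKF they require no further assumption.

\begin{thm}\label{thm:linear}
Consider a run up to step $n$, with indices $\gamma,\kappa$, and an input $e$ with $14\gamma\kappa\norm e\le1$. Then the error system satisfies $\eta_n=\exp\xi_n$, where $\xi_n$ and the $z_k$ depend continuously on $e$, and
\begin{equation}\label{eq:main}
\Big(|\xi_n-\xi_n^\lin|^2_{P_n}+\sum_{k\le n}|z_k-z_k^\lin|^2_{S_k}\Big)^{1/2}\le7\gamma\kappa\norm e^2 .
\end{equation}
\end{thm}

The proof is in Appendix \ref{app:proof}. Because the norm is that of $P_n$, every direction is controlled relative to its own standard deviation, however ill-conditioned $P_n$ may be.

If the linear filter does forget, the total energy need not be finite.

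\begin{cor}\label{cor:persistent}
Let $\gamma,\kappa$ bound the indices of an infinite run. Suppose the steps are grouped in consecutive windows, over each of which \eqref{eq:lin} with $w=v=0$ contracts $|\cdot|_P$ by a factor $\vartheta<1$. Suppose $|\xi_0|_{P_0}\le b$, the energy of $(w,v)$ on each window is at most $(1-\vartheta)^2b^2$, and $50\gamma\kappa b\le1-\vartheta$. Then at the end of every window $|\xi-\xi^\lin|_P\le50\gamma\kappa b^2/(1-\vartheta)$.
\end{cor}
\begin{proof}
By Lemma \ref{lem:dual}, $|\xi^\lin|_P\le b$ at the ends of the windows. Suppose the deviation $\Delta$ at the start of a window obeys the claimed bound, which is at most $b$. Restart the run there. The new input has squared norm at most $5b^2$, and by \eqref{eq:PP} the new index is at most $\sqrt2\kappa$. Theorem \ref{thm:linear} applies, and the deviation at the end of the window is at most $\vartheta\Delta+50\gamma\kappa b^2$.
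\end{proof}

\subsection{The covariance as an inner and outer bound}

The analog of \eqref{eq:BR} computed by the IEKF is
\[
\cK_n(r)=\Big\{\hat\chi_n\oplus\xi:\ |\xi|^2_{P_n}+\sum_{k\le n}|\hat z_k|^2_{S_k}\le r^2\Big\}.
\]
The following theorem is our main result.

\begin{thm}\label{thm:main}
Consider the IEKF for \eqref{eq:dyn}--\eqref{eq:obs}, run on any record up to any step $n$, with indices $\gamma,\kappa$. If $7\gamma\kappa r\le\varepsilon\le1/2$, then
\begin{equation}\label{eq:sandwich}
\cK_n\big((1-\varepsilon)r\big)\ \subset\ \cX_n(r)\ \subset\ \cK_n\big((1+\varepsilon)r\big).
\end{equation}
\end{thm}
\begin{proof}
Endow the finite-dimensional space of the vectors $y=(\xi,(z_k)_{k\le n})$ with the norm of \eqref{eq:main}. Let $F(e)=(\xi_n,(z_k))$ and $Le=(\xi_n^\lin,(z_k^\lin))$. By Lemma \ref{lem:dual} the adjoint $L^*$ is an isometry, so $LL^*=I$ and $\norm L\le1$. By Theorem \ref{thm:linear}, $\norm{F(e)-Le}\le\varepsilon r$ when $\norm e\le r$.

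An explanation of energy at most $r^2$ therefore has $\norm{F(e)}\le(1+\varepsilon)r$. By Lemma \ref{lem:corr}, this is the second inclusion.

For the first one, let $y_0=(\xi,(\hat z_k))$ have norm at most $(1-\varepsilon)r$. The continuous map
\[
y\mapsto y_0+y-F(L^*y)=y_0+LL^*y-F(L^*y)
\]
sends the closed ball of radius $r$ into itself. By Brouwer's theorem it has a fixed point $y$. Then $e=L^*y$ satisfies $\norm e\le r$ and $F(e)=y_0$. By Lemma \ref{lem:corr} it is an explanation, with final state $\hat\chi_n\oplus\xi$.
\end{proof}

The second inclusion makes $P_n$ a guaranteed error bound. The first shows that no estimator, whatever its memory and computing power, can guarantee a set that does not contain $\cK_n((1-\varepsilon)r)$. For a linear system $\kappa=0$, and we recover \eqref{eq:BR}. The estimate itself is a nearly global solution of the non-convex least-squares problem:

\begin{cor}\label{cor:energy}
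If the record has an explanation of energy $r^2$, and $21\gamma\kappa r\le\varepsilon\le1/2$, then $\hat\chi_n$ is the final state of an explanation of energy at most $\big(\frac{1+\varepsilon}{1-\varepsilon}\big)^2r^2$.
\end{cor}
\begin{proof}
The set $\cK_n((1+\varepsilon)r)$ is not empty, so it contains $\hat\chi_n$. Apply the first inclusion of \eqref{eq:sandwich} with the radius $\frac{1+\varepsilon}{1-\varepsilon}r\le3r$.
\end{proof}

\subsection{Conditions about the true trajectory}

The matrices $Q_k$ and $N_k$ may depend on the estimate. As stressed in \cite{BB}, a guarantee is more useful if it can be asserted before running the filter. Given a trajectory $\chi$, let $\bar\gamma,\bar\kappa$ be the indices of the Riccati equation obtained by replacing $\hat\chi$ with $\chi$ in $\Gamma_t$ and $T_k$.

\begin{thm}\label{thm:true}
Let $\chi$ be the trajectory of an explanation of energy at most $r^2$, for instance the true one. If $28\bar\gamma\bar\kappa r\le1$, then the indices of the filter satisfy $\gamma\kappa\le2\bar\gamma\bar\kappa$. In particular \eqref{eq:sandwich} holds with $\varepsilon=14\bar\gamma\bar\kappa r$.
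\end{thm}

The proof is in Appendix \ref{app:true}. The index $\bar\gamma$ is large when a very precise observation follows a poor prediction. This is remedied by the known device of processing an observation progressively \cite{Oudjane,Zanetti}.

\begin{prop}\label{prop:split}
Let $2^m\ge\bar\gamma^2$. Replace each observation $(Y,M)$ by $m+1$ consecutive copies $(Y,M/\alpha_j)$, where $\alpha_0=2^{-m}$ and $\alpha_j=2^{j-1-m}$ for $1\le j\le m$. Then the sets $\cX(r)$ are unchanged, $\bar\kappa$ does not increase, and the new record has $\bar\gamma^2\le2$.
\end{prop}
\begin{proof}
In an explanation all the copies have the same $V$, and $\sum_j\alpha_j=1$, so energies are unchanged. About $\chi$ the copies have weights $N/\alpha_j$ with the same $N$. The covariance thus decreases through them to its former updated value, and $\bar\kappa$ does not increase. Before the first copy, $HPH^T\preceq\bar\gamma^2N\preceq N/\alpha_0$. Before copy $j\ge1$ the weight already used is $\alpha_j$, so $P^{-1}\succeq\alpha_jH^TN^{-1}H$ and again $HPH^T\preceq N/\alpha_j$.
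\end{proof}

\subsection{Arbitrary initial errors}

Suppose now that the initial state is only known to lie in a compact set $\cC\subset G$, of any size. Let $\cX_n(\cC,r)$ be the set of final states of the trajectories that start in $\cC$ and reproduce the record with $\int|w_t|^2dt+\sum_k|V_k|^2_{M_k}\le r^2$. This set may be large, curved or disconnected.

As in Gaussian sum filters \cite{Alspach}, we use several filters. The matrix $P_0$ is now a design parameter, which sets the resolution. Let $\cC^a=\{\chi\oplus\xi:\chi\in\cC,\ |\xi|_{P_0}\le a\}$. Fix $r>0$ and $0<\varepsilon\le1/4$. By compactness there are $c_1,\dots,c_m\in\cC$ with $\cC\subset\{c_1,\dots,c_m\}^{\sqrt\varepsilon r}$. Run one IEKF from each $(c_i,P_0)$. Call a filter \emph{certified} at step $n$ if its indices satisfy $14\gamma\kappa r\le\varepsilon$. Let $\mathcal U_n$ be the union of the sets $\cK_n((1+2\varepsilon)r)$ of the certified filters.

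\begin{thm}\label{thm:bank}
At every step at which all the filters are certified,
\[
\cX_n(\cC,r)\ \subset\ \mathcal U_n\ \subset\ \cX_n\big(\cC^{2r},(1+4\varepsilon)r\big).
\]
At any step the second inclusion holds, and $\mathcal U_n$ contains the final state of each trajectory in the definition of $\cX_n(\cC,r)$ for which $28\bar\gamma\bar\kappa r\le\varepsilon$.
\end{thm}
\begin{proof}
A trajectory in the definition of $\cX_n(\cC,r)$ is an explanation, for one of the filters, of energy at most $(1+\varepsilon)r^2$. If this filter is certified, Theorem \ref{thm:main} puts the final state in $\cK_n((1+\varepsilon)^{3/2}r)\subset\cK_n((1+2\varepsilon)r)$. If $28\bar\gamma\bar\kappa r\le\varepsilon$, the filter is certified by Theorem \ref{thm:true}.

Conversely, $1+2\varepsilon\le(1-\varepsilon)(1+4\varepsilon)$ and $1+4\varepsilon\le2$. By Theorem \ref{thm:main}, each point of $\mathcal U_n$ is the final state of an explanation of energy at most $(1+4\varepsilon)^2r^2$. Such an explanation starts in $\cC^{2r}$.
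\end{proof}

The number $m$ is in general exponential in $\dim\fg$. But it depends only on $\cC$ and on the matrix $\varepsilon r^2P_0$. No filter is ever added, however long the record and however thin the set $\cX_n(\cC,r)$ becomes.

\section{Car example}\label{sec:car}

\subsection{Considered model}

In this section and the next, each observed vector has an isotropic weight, of arbitrary size. Write $\Gamma_t=\pm\Psi_tC_t$, where $\Psi_t=\Phi_{n,t}$ or $\Phi_{n,t}\Ad_{\hat\chi_t}$ is an automorphism of $\fg$. The matrix $P^b_t=\Psi_t^{-1}P_n\Psi_t^{-T}$ is the covariance at the end of $I_n$, carried back to time $t$ and expressed in the body frame. We have
\begin{equation}\label{eq:body}
\cT(P_n,Q_n)=\int_{I_n}\Psi_t\,\cT(P_t^b,C_tC_t^T)\,\Psi_t^T\,dt .
\end{equation}
Let $\sigma_\theta^2$ bound the trace of the attitude block of all the $P_k$ and $P_t^b$. Let $\sigma_x^2$ and $\sigma_v^2$ bound the traces of the position and velocity blocks of the $P_t^b$.

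The car of \cite[Section 4]{BB} evolves on $SE(2)$, and observes its position (left case) or known landmarks (right case). We take $C_tC_t^T=\diag(q_\theta,q_xI_2)$ and $P_0=\diag(s_\theta^2,s_x^2I_2)$.

\subsection{Optimality properties for the car}

\begin{prop}\label{prop:car}
For any inputs and either kind of observation, $\kappa^2\le2\sigma_\theta^2+(q_\theta/q_x)\sigma_x^2$. The last term is absent if $q_\theta=0$.
\end{prop}
\begin{proof}
The bracket is $[(\theta,x),(\theta',x')]=(0,\theta J_2x'-\theta'J_2x)$. Hence
\[
\cT\big(P,\diag(\alpha,\alpha' I_2)\big)=\diag\big(0,\ \alpha'P_{\theta\theta}I_2+\alpha J_2P_{xx}J_2^T\big).
\]
This gives $\cT(P_0,P_0)\preceq2s_\theta^2P_0$ and, with \eqref{eq:body}, the bound on $\cT(P_n,Q_n)$. On each observed vector $\rho(\xi)$ acts as $\theta J_2$, so $\cR(P,N)=P_{\theta\theta}N$.
\end{proof}

With position observations the Riccati equation does not depend on the estimate. All the filters of Theorem \ref{thm:bank} then share their gains and their certificate.

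In the example of Section \ref{sec:intro} we have $\kappa^2\le2\sigma^2$, $\gamma^2\le3$ and $r=1$. For $\sigma\le1/104$, Corollary \ref{cor:energy} shows that the IEKF estimate is reconciled with the data by an energy of at most $\big(\frac{1+52\sigma}{1-52\sigma}\big)^2$, for every $m$. For the EKF this energy is unbounded.

\begin{rem}
The condition on $Q_k$ in \eqref{eq:indices} cannot be dropped. Let the car drive straight at unit speed for a unit time, with no observation and $q_x=0<q_\theta$. The along-track variance of the left-invariant filter keeps its initial value $s_x^2$. A small constant disturbance $\omega$ of the turn rate produces an along-track logarithmic error $1-\frac\omega2\cot\frac\omega2\neq0$. The second inclusion of \eqref{eq:sandwich} therefore fails as $s_x\to0$.
\end{rem}

\section{Inertial navigation example}\label{sec:nav}

\subsection{Considered model}

The vehicle of \cite[Section 5]{BB} obeys $\dot R=R(\omega)_\times$, $\dot v=g+Ru$, $\dot x=v$, and observes $R^T(\ell_j-x)$ for known landmarks $\ell_j$. This is the right case on $SE_2(3)$. The logarithmic error $(\theta,v,x)$ obeys $\dot\theta=0$, $\dot v=g\times\theta$, $\dot x=v$, and
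\[
[(\theta,v,x),(\theta',v',x')]=(\theta\times\theta',\ \theta\times v'+v\times\theta',\ \theta\times x'+x\times\theta').
\]
We take $C_tC_t^T=\diag(q_\omega I_3,q_aI_3,0)$ and $P_0=\diag(s_\theta^2I_3,s_v^2I_3,s_x^2I_3)$. The number and location of the landmarks are arbitrary.

\subsection{Optimality properties for navigation}

\begin{prop}\label{prop:nav}
If $q_a>0$ and the propagation intervals have length at least $\Delta$, then
\[
\kappa^2\le3\sigma_\theta^2+3\,\frac{q_\omega}{q_a}\Big(\sigma_v^2+\frac{12\sigma_x^2}{\Delta^2}\Big).
\]
If $q_\omega=0$, then $\kappa\le2s_\theta$ for all $q_a\ge0$, all sampling times and all horizons.
\end{prop}
\begin{proof}
The bracket gives $\cT(P_0,P_0)=s_\theta^2\,\diag(2s_\theta^2I_3,4s_v^2I_3,4s_x^2I_3)\preceq4s_\theta^2P_0$, and $3s_\theta^2\le\sigma_\theta^2$. On each observed vector $\rho(\xi)$ acts as $(\theta)_\times$, so $\cR(P_{k-1},N_k)\preceq\sigma_\theta^2N_k$. For a covector $l=(l_1,l_2,l_3)$,
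\[
l^T\cT(P_t^b,C_tC_t^T)\,l\le3q_\omega\big(\sigma_\theta^2|l_1|^2+\sigma_v^2|l_2|^2+\sigma_x^2|l_3|^2\big)+q_a\sigma_\theta^2|l_2|^2 .
\]
Take $l=\Psi_t^T\lambda$, so that $\lambda^TQ_n\lambda=\int(q_\omega|l_1|^2+q_a|l_2|^2)dt$. If $\tau$ is the time remaining in $I_n$, then $|l_3|=|\lambda_3|$ and $|l_2|=|\lambda_2+\tau\lambda_3|$. Hence $\int|l_3|^2dt\le12\Delta^{-2}\int|l_2|^2dt$, and \eqref{eq:body} gives the first claim. If $q_\omega=0$, the same display gives $\cT(P_n,Q_n)\preceq\sigma_\theta^2Q_n$. The attitude covariance then never increases, so we can take $\sigma_\theta^2=3s_\theta^2$.
\end{proof}

The same bounds hold for $\bar\kappa$, with the standard deviations computed about the true trajectory. These can only decrease when the landmark sensor is improved.

With exact gyrometers the Riccati equation does not depend on the estimate. After splitting the observations, \eqref{eq:sandwich} holds with $\varepsilon=20s_\theta r$ as soon as this is at most $1/2$. The only small quantity is then the initial attitude uncertainty $s_\theta r$. The motion, the position and velocity uncertainties, the sensor precision and the duration of outages are unrestricted, and the state need not be observable. Likewise, all the filters of Theorem \ref{thm:bank} are certified forever if $40s_\theta r\le\varepsilon$.

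\section{Conclusion}

For group-affine systems with invariant outputs and disturbances of finite energy, the IEKF solves the deterministic estimation problem up to a relative error $7\gamma\kappa r$, provided this number is at most $1/2$. The bound is computed by the filter, and depends on the horizon only through the two indices. The constant has not been optimized: in navigation a single filter is certified for attitude uncertainties of the order of a degree, and larger initial errors require the bank. We make no claim of optimality under persistent random noise. Systems that are not group-affine, and tunings for which the range of $Q_k$ is not an ideal, are not covered.

\appendix

\section{Useful formulas}\label{app:formulas}

\subsection{The error system in logarithmic coordinates}

Let $B(x)=x/(e^x-1)=1+\sum_{i\ge1}b_ix^i$ and $\beta(x)=\sum_{i\ge1}|b_i|x^i$. As $b_1=-1/2$ and $|b_i|\le1/12$ for $i\ge2$,
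\begin{equation}\label{eq:beta}
\beta(x)\le0.55\,x\qquad\text{for }0\le x\le1/3 .
\end{equation}
By the formula for the differential of the exponential, $\eta=\exp\xi$ solves $\dot\eta=\eta a$ if $\dot\xi=B(-\ad_\xi)a$, and solves $\dot\eta=a\eta$ if $\dot\xi=B(\ad_\xi)a$. This is valid as long as the spectral radius of $\ad_\xi$ is less than $2\pi$. See \cite{Lin} for its use with disturbances.

We write a propagation step $k$ as
\begin{equation}\label{eq:logprop}
\dot\xi(t)=B(\mp\ad_{\xi(t)})\Gamma_tw_t,\qquad t\in I_k,
\end{equation}
starting at $\Phi_k\xi_{k-1}$. At an update we follow the path $\exp(-s\delta_k)\eta_{k-1}$, where $\delta_k=K_kz_k$:
\begin{equation}\label{eq:logup}
\dot\xi(s)=-B(\ad_{\xi(s)})\delta_k,\qquad 0\le s\le1,\qquad\xi(0)=\xi_{k-1}.
\end{equation}
In both cases $\xi_k$ is the final value, and $\eta_k=\exp\xi_k$. The output equation \eqref{eq:errup} gives, when the series converges,
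\begin{equation}\label{eq:logout}
H_k\xi_{k-1}=B\big(\rho(\xi_{k-1})\big)(z_k-v_k).
\end{equation}
Since $H_k\xi=\rho(\xi)d_k$, we also have
\begin{equation}\label{eq:cocycle}
H_k[a,a']=\rho(a)H_ka'-\rho(a')H_ka .
\end{equation}

Let $\Theta_k$ be the product of the transition matrices up to step $k$. It is an automorphism of $\fg$. Use $\Theta_k^{-1}\xi$ as the variable at step $k$, transform all the matrices accordingly, and replace $\rho$ by $\rho\circ\Theta_k$. This preserves \eqref{eq:logprop}--\eqref{eq:cocycle}, the norms and the indices. \emph{In the rest of the Appendix we therefore assume $\Phi_k=I$.}

\subsection{The maps $\cT$ and $\cR$}

Both maps are bilinear and monotone on positive semi-definite matrices, and $\cT$ is symmetric in its arguments. Since $\xi\xi^T\preceq|\xi|_P^2P$,
\begin{equation}\label{eq:ad}
\ad_\xi D\,\ad_\xi^T\preceq|\xi|_P^2\,\cT(P,D),\qquad\rho(\xi)N\rho(\xi)^T\preceq|\xi|^2_P\,\cR(P,N).
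\end{equation}
In particular the operator norm of $\rho(\xi)$ for $|\cdot|_{N_k}$ is at most $\kappa|\xi|_{P_{k-1}}$.

\section{Proof of Theorem \ref{thm:linear}}\label{app:proof}

\subsection{Proof rationale}

We regard the non-linear terms as extra disturbances of the linear filter. To a sequence of covariances $D_k$ we attach a norm $\norm D$, which bounds the effect of disturbances of unit energy entering with these covariances. The process noise and the filter's own corrections have bounded norm. Every non-linear term in \eqref{eq:logprop} and \eqref{eq:logup} is obtained from one of these two by repeated brackets with the error. The main step is to show that each bracket multiplies the norm by at most $\sqrt2\kappa$.

\subsection{Review of linear results}

A \emph{test sequence} consists of covectors $\lambda_k$ and $\mu_k$, with $\lambda_k=\lambda_{k-1}$ at propagations and $\lambda_k=\lambda_{k-1}+H_k^T\mu_k$ at updates. Its cost up to step $m$ is
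\[
c_m=\lambda_0^TP_0\lambda_0+\sum_{k\le m}\lambda_k^TQ_k\lambda_k+\sum_{k\le m}\mu_k^TN_k\mu_k .
\]
We put $\nu_k=K_k^T\lambda_k-\mu_k$. For $\Sigma\succeq0$, let $\mathrm{Ric}_k(\Sigma)$ be the result of step $k$ of the Riccati equation applied to $\Sigma$. At an update, completing the square gives
\begin{equation}\label{eq:square}
\lambda_{k-1}^T\Sigma\lambda_{k-1}+\mu_k^TN_k\mu_k=\lambda_k^T\mathrm{Ric}_k(\Sigma)\lambda_k+(K^T\lambda_k-\mu_k)^TS(K^T\lambda_k-\mu_k),
\end{equation}
where $S$ and $K$ are computed from $\Sigma$. The next lemma is the usual duality of Kalman filtering.

\begin{lem}\label{lem:dual}
For the map $Le=(\xi_m^\lin,(z_k^\lin)_{k\le m})$ and the norm of \eqref{eq:main}, $L^*$ is an isometry. If vectors $p_k$ are added to the equations for $\xi_k$ in \eqref{eq:lin}, and vectors $q_k$ to those for $z_k$, the solution at step $m$ changes by a vector of norm
\begin{equation}\label{eq:response}
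\sup_{c_m\le1}\Big(\sum_{k\le m}\lambda_k^Tp_k-\sum_{k\le m}\mu_k^Tq_k\Big).
\end{equation}
\end{lem}
\begin{proof}
Summing \eqref{eq:square} with $\Sigma=P_{k-1}$ gives
\begin{equation}\label{eq:cost}
c_m=\lambda_m^TP_m\lambda_m+\sum_{k\le m}\nu_k^TS_k\nu_k .
\end{equation}
Summing the increments of $\lambda_k^T\xi_k$ along the perturbed system gives
\[
\lambda_m^T\xi_m+\sum_k\nu_k^Tz_k=\lambda_0^T\xi_0+\sum_k\lambda_k^T\!\int_{I_k}\!\Gamma_tw_tdt-\sum_k\mu_k^Tv_k+\sum_k\lambda_k^Tp_k-\sum_k\mu_k^Tq_k .
\]
Every choice of $(\lambda_m,(\nu_k))$ comes from a test sequence, by backward recursion. The left-hand side is thus an arbitrary linear form in $(\xi_m,(z_k))$, whose squared norm is $c_m$ by \eqref{eq:cost}. The first three terms on the right are a linear form in $e$, whose squared norm is $c_m$ by definition. Both claims follow.
\end{proof}

\subsection{Preliminary lemmas}

For a sequence $D=(D_k)_{1\le k\le n}$ of positive semi-definite matrices, let $\norm D$ be the smallest number such that
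\[
\sum_{k\le m}\lambda_k^TD_k\lambda_k\le\norm D^2c_m\qquad\text{for all test sequences and all }m\le n .
\]
Let $\cT D$ be the sequence $(\cT(P_k,D_k))_k$. We extend $Q=(Q_k)$ by zero at the updates, and $U=(K_kS_kK_k^T)$ by zero at the propagations.

\begin{lem}\label{lem:base}
We have $\norm Q\le1$ and $\norm U\le1+\gamma$.
\end{lem}
\begin{proof}
The first bound follows from the definition of $c_m$. For the second, write $K_k^T\lambda_k=\nu_k+\mu_k$. We have $\sum\nu_k^TS_k\nu_k\le c_m$ by \eqref{eq:cost}, and $\sum\mu_k^TS_k\mu_k\le\gamma^2c_m$. Use the triangle inequality.
\end{proof}

\begin{lem}[bracket inequality]\label{lem:bracket}
For every sequence $D$, we have $\norm{\cT D}\le\sqrt2\,\kappa\norm D$. Moreover
\begin{equation}\label{eq:PP}
\cT(P_m,P_m)\preceq2\kappa^2P_m\qquad\text{for all }m\le n .
\end{equation}
\end{lem}
\begin{proof}
By homogeneity we may assume $\norm D\le1$. As in the bounded real lemma, define $\Sigma_m$ by
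\[
\lambda^T\Sigma_m\lambda=\inf\Big\{c_m-\sum_{k\le m}\lambda_k^TD_k\lambda_k\ :\ \lambda_m=\lambda\Big\}.
\]
The infimum is non-negative, and at most $\lambda^TP_m\lambda$ by \eqref{eq:cost}. By induction with \eqref{eq:square}, it is indeed a quadratic form, with
\[
\Sigma_0=P_0,\qquad\Sigma_m=\mathrm{Ric}_m(\Sigma_{m-1})-D_m,\qquad0\preceq\Sigma_m\preceq P_m .
\]
Fix a test sequence and let $W_m=\lambda_m^T\cT(P_m,\Sigma_m)\lambda_m\ge0$. We claim that
\begin{equation}\label{eq:claim}
\lambda_m^T\,\cT\big(P_m,\mathrm{Ric}_m(\Sigma_{m-1})\big)\,\lambda_m\le W_{m-1}+2\kappa^2(c_m-c_{m-1}).
\end{equation}

\emph{Propagation.} Here $\lambda_m=\lambda_{m-1}$ and $P_m=P_{m-1}+Q_m$, so
\[
\cT(P_m,\Sigma_{m-1}+Q_m)=\cT(P_{m-1},\Sigma_{m-1})+\cT(\Sigma_{m-1},Q_m)+\cT(P_m,Q_m).
\]
As $\Sigma_{m-1}\preceq P_m$, each of the last two terms is at most $\kappa^2Q_m$. This proves \eqref{eq:claim}.

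\emph{Update.} Let $a,v,a',v'$ be independent centered Gaussian vectors with covariances $P_{m-1},N_m,\Sigma_{m-1},N_m$. Consider the following bilinear form in $(a,v)$ and $(a',v')$:
\[
Z=\lambda_{m-1}^T[a,a']+\mu_m^T\rho(a')v-\mu_m^T\rho(a)v' .
\]
Its three terms are uncorrelated, so
\begin{align*}
\mathrm{Var}(Z)&=W_{m-1}+\mu_m^T\big(\cR(\Sigma_{m-1},N_m)+\cR(P_{m-1},N_m)\big)\mu_m\\
&\le W_{m-1}+2\kappa^2\mu_m^TN_m\mu_m .
\end{align*}
Split $(a,v)$ into its conditional expectation given $H_ma+v$ and an independent remainder. The remainder has the form $(a_+,-H_ma_+)$, where $a_+$ has covariance $P_m$. Split $(a',v')$ in the same way. Its remainder is $(a'_+,-H_ma'_+)$, where $a'_+$ has covariance $\mathrm{Ric}_m(\Sigma_{m-1})$. By bilinearity $Z$ is a sum of four uncorrelated terms. By \eqref{eq:cocycle}, the term involving the two remainders is
\[
\lambda_{m-1}^T[a_+,a'_+]+\mu_m^T\big(\rho(a_+)H_ma'_+-\rho(a'_+)H_ma_+\big)=\lambda_m^T[a_+,a'_+].
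\]
Its variance is the left-hand side of \eqref{eq:claim}, and is at most $\mathrm{Var}(Z)$. The claim is proved.

The left-hand side of \eqref{eq:claim} equals $W_m+\lambda_m^T(\cT D)_m\lambda_m$. Summing, and using $W_0\le\kappa^2c_0$, we get
\[
W_m+\sum_{k\le m}\lambda_k^T(\cT D)_k\lambda_k\le2\kappa^2c_m .
\]
This is the first assertion. For the second, take $D=0$, so that $\Sigma_m=P_m$, and take $\nu_k=0$ in \eqref{eq:cost}.
\end{proof}

Inequality \eqref{eq:PP} is a quantitative counterpart of the condition, used in \cite{BBconstraints}, that the range of a singular covariance be a subalgebra. With \eqref{eq:ad}, it shows that the operator norm of $\ad_\xi$ for $|\cdot|_{P_m}$ is at most $\sqrt2\kappa|\xi|_{P_m}$.

\subsection{Proof of the theorem}

Let $r=\norm e>0$ and $b=3r/2$, so that $\sqrt2\gamma\kappa b<1/3$. During a propagation step $k$ let $\zeta=\xi$. During an update $k$ let $\zeta(s)=\xi(s)-(1-s)\delta_k$. In both cases put
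\[
X=\Big(|\zeta|^2_{P_k}+\sum_{j\le k}|z_j|^2_{S_j}\Big)^{1/2}.
\]
We first assume that \eqref{eq:logprop}--\eqref{eq:logup} have a solution up to step $n$, with $X\le b$ throughout.

\emph{Size of the error.} During a propagation, $|\xi|_{P_k}\le b$. At an update we have $K_k=P_kH_k^TN_k^{-1}=P_{k-1}H_k^TS_k^{-1}$, whence
\[
K_k^TP_k^{-1}K_k=N_k^{-1}-S_k^{-1}\preceq(\gamma^2-1)S_k^{-1}.
\]
By the Cauchy--Schwarz inequality,
\[
|\xi(s)|_{P_k}\le|\zeta(s)|_{P_k}+\sqrt{\gamma^2-1}\,|z_k|_{S_k}\le\gamma b .
\]
Thus $\ad_\xi$ and $\rho(\xi_{k-1})$ have operator norms less than $1/3$, and all the series converge.

\emph{The perturbations.} At any moment of a step $m$, the vector $(\zeta,(z_k)_{k\le m})$ is the solution at step $m$ of \eqref{eq:lin}, perturbed as in Lemma \ref{lem:dual} by
\begin{align*}
p_k&=\int_{I_k}\big(B(\mp\ad_\xi)-I\big)\Gamma_tw_t\,dt&&\text{at propagations},\\
p_k&=-\int_0^1\big(B(\ad_\xi)-I\big)\delta_k\,ds&&\text{at updates},\\
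q_k&=\big(I-B(\rho(\xi_{k-1}))\big)(z_k-v_k)&&\text{at updates},
\end{align*}
where the integrals of step $m$, including the one in \eqref{eq:lin}, are stopped at that moment. We bound the three contributions to \eqref{eq:response}, for a test sequence with $c_m\le1$.

For the propagations, iterating \eqref{eq:ad} gives
\[
\int_{I_k}\ad_\xi^i\,\Gamma_t\Gamma_t^T(\ad_\xi^i)^Tdt\preceq b^{2i}(\cT^iQ)_k .
\]
By the Cauchy--Schwarz inequality and Lemmas \ref{lem:base} and \ref{lem:bracket},
\[
\sum_k\int_{I_k}|\lambda_k^T\ad_\xi^i\,\Gamma_tw_t|\,dt\le b^i\norm{\cT^iQ}\,r\le(\sqrt2\kappa b)^ir .
\]
The first contribution is therefore at most $\beta(\sqrt2\kappa b)\,r$.

For the updates, $\xi(s)-\zeta(s)$ is a multiple of $\delta_k$, so $\ad_\xi^i\delta_k=\ad_\xi^{i-1}\ad_\zeta K_kz_k$. By \eqref{eq:ad},
\[
|\lambda_k^T\ad_\xi^i\delta_k|\le(\gamma b)^{i-1}b\,\big(\lambda_k^T(\cT^iU)_k\lambda_k\big)^{1/2}|z_k|_{S_k}.
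\]
The sum over $k$ is at most $\gamma^{i-1}b^i(\sqrt2\kappa)^i(1+\gamma)b\le2(\sqrt2\gamma\kappa b)^ib$. The second contribution is therefore at most $2\beta(\sqrt2\gamma\kappa b)\,b$.

For the outputs, $|q_k|_{N_k}\le\beta(\kappa b)\big(\gamma|z_k|_{S_k}+|v_k|_{N_k}\big)$. The third contribution is therefore at most $\beta(\kappa b)(\gamma b+r)$.

By \eqref{eq:beta}, the total is at most
\begin{equation}\label{eq:total}
0.55\,\gamma\kappa b\big((1+\sqrt2)r+(1+2\sqrt2)b\big)\le6.8\,\gamma\kappa r^2 .
\end{equation}
At the end of step $n$ this gives \eqref{eq:main}. As the unperturbed solution has norm at most $r$, it also gives $X\le r+6.8r/14<b$ throughout.

\emph{Removal of the assumption.} Replace $e$ by $\tau e$ with $0\le\tau\le1$, keeping $r$ and $b$ fixed. Consider the set of those $\tau$ for which the solution exists up to step $n$ with $X\le b$. It contains $0$. It is closed, because such solutions remain in a fixed compact subset of the domain where the equations are smooth. It is open, by continuous dependence and the strict bound just obtained. Hence it contains $1$. Continuous dependence also gives the continuity in $e$. \qed

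\section{Proof of Theorem \ref{thm:true}}\label{app:true}

Bars denote the matrices computed about $\chi$. Say that two matrices are \emph{close} if each is at most $1.3$ times the other. We show by induction that every $Q_k$ is close to $\bar Q_k$ and every $N_k$ to $\bar N_k$.

Suppose this holds up to step $k-1$. The Riccati map is monotone and homogeneous jointly in $(P,Q,N)$, so $P_j$ and $S_j$ are close to $\bar P_j$ and $\bar S_j$ for $j<k$. By \eqref{eq:indices}, the indices up to step $k-1$ satisfy $\gamma^2\le1.3^2\bar\gamma^2$ and $\kappa^2\le1.3^3\bar\kappa^2$. Hence
\begin{equation}\label{eq:two}
\gamma\kappa\le2\bar\gamma\bar\kappa .
\end{equation}
Theorem \ref{thm:linear} applies to the explanation. It gives $\eta_{k-1}=\exp\xi_{k-1}$ with $|\xi_{k-1}|_{P_{k-1}}\le3r/2$, so $|\xi_{k-1}|_{\bar P_{k-1}}\le1.72\,r$. Recall that $\bar\kappa r\le1/28$.

If step $k$ is an update, then $N_k=\rho(\eta_{k-1})\bar N_k\rho(\eta_{k-1})^T$. By \eqref{eq:ad}, $\rho(\eta_{k-1})$ and its inverse have operator norms at most $e^{1.72\bar\kappa r}$ for $|\cdot|_{\bar N_k}$. As $e^{3.44/28}<1.3$, $N_k$ is close to $\bar N_k$.

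If step $k$ is a propagation, then $Q_k=\bar Q_k$ in the left case. In the right case $\Gamma_t=e^{\ad_{\xi(t)}}\bar\Gamma_t$, and \eqref{eq:logprop} reads $\dot\xi=B(-\ad_\xi)\bar\Gamma_tw_t$. As long as $|\xi|_{\bar P_k}\le3r$, this equation is well defined by \eqref{eq:PP} for the barred matrices, and \eqref{eq:ad} and \eqref{eq:indices} give
\begin{equation}\label{eq:barQ}
\int\ad_\xi^i\,\bar\Gamma_t\bar\Gamma_t^T(\ad_\xi^i)^Tdt\preceq(3\bar\kappa r)^{2i}\bar Q_k\qquad(i\ge0).
\end{equation}
Since $\bar P_{k-1}\preceq\bar P_k$ and $\bar Q_k\preceq\bar P_k$, it follows that
\[
|\xi(t)|_{\bar P_k}\le1.72\,r+\big(1+\beta(3\bar\kappa r)\big)r<2.8\,r .
\]
The bound $3r$ is thus never reached, and \eqref{eq:barQ} holds on all of $I_k$. Expanding $e^{\ad_\xi}$, we find for every $\lambda$
\[
\big|(\lambda^TQ_k\lambda)^{1/2}-(\lambda^T\bar Q_k\lambda)^{1/2}\big|\le(e^{3/28}-1)(\lambda^T\bar Q_k\lambda)^{1/2}\le0.114\,(\lambda^T\bar Q_k\lambda)^{1/2}.
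\]
As $1.114^2<1.3$ and $0.886^{-2}<1.3$, $Q_k$ is close to $\bar Q_k$. The induction is complete, and \eqref{eq:two} holds up to step $n$. \qed

\end{document}
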